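# Wait Time Estimation Under Arbitrary Fixed Priority Rules: A Single-Server Bound for Closed Multiclass Waitlists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a customer's wait for a scarce resource can be predicted from supply rates and the probabilities of her competitors' preferences. Each of $M$ resource types arrives by an independent renewal process and ranks customers in its own fixed, arbitrary order. The competitors are all present at time zero. Their ranks and acceptable types are random, independently across customers. A fluid model gives a forecast $w$. Without abandonment, we prove that every nonnegative convex function of the true wait has expectation at most $1/p$ times its value in a single-server queue with a Poisson backlog of mean work $w$. Here $p$ is the smallest supply share among the types the customer accepts. The bound needs only finite means, and it depends on the compatibility graph, the priorities and the population only through $w$. For identical servers the factor is $M$ and cannot be reduced. Abandonment adds one explicit term. For Poisson supply and known competitors who do not abandon, we also give guarantees that do not involve $M$ or $p$. In that setting, if any deterministic forecast has small relative error on average over customers, then so does the fluid forecast.

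**Keywords:** queuing theory • resource allocation • convex order • fluid models • wait time estimation

## 1. Introduction

A patient on a kidney waitlist, or an applicant for public housing, wants to know when an acceptable offer will come. She knows her rank and can learn how fast each type of resource becomes available. She does not know what those ahead of her will accept. The system has a large backlog and may never reach a steady state.

Bandi, Trichakis, and Vayanos (2019), henceforth BTV, posed this question for multiclass multiserver (MCMS) queues. They estimate the wait by its worst case over uncertainty sets. They compute it with a mixed-integer program under first-come, first-served (FCFS), and approximate it with a convex program for certain hierarchical systems. Their approximation guarantees concern the worst case itself. Its distance from the wait that the customer experiences is assessed by simulation and on data.

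We seek a tractable estimate whose distance from the actual wait is provably small, for every compatibility graph and every fixed priority rule. Two obstacles stand in the way. First, waits are not monotone in service times: Example 1 of BTV shows that a faster server can delay a customer. Second, under a points system each resource type ranks customers differently, so there can be as many classes as customers. A limit theorem with a fixed number of classes does not describe such a system.

Our main result overcomes both for closed systems with independent customers and renewal servers. Let $W$ be the customer's wait and $w$ its fluid forecast. Without abandonment, Theorem 1 states that

$$\mathbf E\,\varphi(W)\le \frac1p\,\mathbf E\,\varphi\big(X_0+C(w)\big)\qquad\text{for every convex }\varphi\ge0 .$$

Here $X_0$ is one service time, and $C(w)$ is the time one reference server needs for a Poisson backlog of mean work $w$. The constant $p$ is the smallest supply share of a type she accepts. Both tails of the wait are therefore controlled by a one-dimensional calculation.

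We complement this bound in three ways.

1. *Sharpness.* For $M$ identical servers with finite variance and no abandonment, the factor $1/p=M$ is optimal. As $w\to\infty$ and then $M\to\infty$, the worst forecast error over all systems is asymptotically $\sigma\sqrt{2w\log M}$ in each direction, for an explicit $\sigma$ (Theorem 2).
2. *Explicit forecasts.* Under FCFS with i.i.d. classes and no abandonment, $w$ comes from one quadratic program on any graph. For hierarchical systems it has a closed form for every class (Proposition 2).
3. *Rare resource types.* Suppose that supply is Poisson and that the competitors are known and do not abandon. Then the number of types can be removed from the bound (Theorem 3). Moreover, the root mean square relative error of the fluid forecast is at most three times the square root of the best achievable one (Theorem 4).

The proof follows each server down its own list and records its lag behind the fluid schedule. If one server takes a customer whom the fluid model assigns to another, the first server had the smaller lag at that customer. Competition thus moves work toward servers that are ahead of schedule, which lowers a convex potential. Two servers generally reach a customer at different times, so we account for the potential customer by customer.

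The restriction to closed systems matters. Section 6 admits future arrivals who join well before a server reaches their rank. It also shows that, without such a condition, an arbitrarily small change in one rate can nearly halve a wait.

### 1.1. Literature Review

**1.1.1. Robust Queuing Theory.** Bandi et al. (2015), Whitt and You (2018), and You (2026) approximate single-class queues by optimization problems. BTV introduce customer heterogeneity, and our model builds on theirs. We allow each server its own ranking. In place of a worst case over populations and orders, we assume that customers are independent.

**1.1.2. Bipartite Queues and Fluid Models.** Steady-state waits under FCFS with exponential servers are studied by Adan and Weiss (2014), Afèche et al. (2022), and Hillas et al. (2023). Fluid models of overloaded systems appear in Talreja and Whitt (2008) for FCFS, and in Ding et al. (2021) for score-based priorities. Our contribution is a finite-system error bound for a transient fluid forecast that is uniform over graphs and rankings. We know of no earlier bound of this kind.

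**1.1.3. Large Matching Markets.** Our fluid model is the simultaneous eating algorithm of Bogomolnaia and Moulin (2001), with servers as the eaters. Under Poisson supply, the real system is a random serial dictatorship in which resources choose customers. Che and Kojima (2010) prove that the two mechanisms agree asymptotically when a fixed set of object types is replicated. Vijaykumar (2021) proves nonasymptotic concentration of serial dictatorship cutoffs. Azevedo and Leshno (2016) prove convergence of stable matching cutoffs, and Arnosti (2022) models their fluctuations using Poisson demand. Our comparison with the eating algorithm needs no replication of customers.

**1.1.4. Stochastic Comparison and Load Balancing.** The closest ideas show that adaptive routing improves on oblivious routing. Examples are Wolff (1977) for multiserver queues, and Azar et al. (1999) and Peres et al. (2015) for balls and bins. Huang et al. (2026) use a potential function to compare greedy with random allocation on graphs. In these models all servers see the customers in one common order, which our systems lack. Using the value function of a reference process as a potential is a standard comparison device (see Müller and Stoyan 2002).

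### 1.2. Notation

We write $a^+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. For convex $\varphi$, $\varphi'$ is the right derivative. We write $\mathbf E[Y;A]$ for the expectation of $Y$ times the indicator of $A$. The *residual* of a positive random variable $X$ with finite mean is a variable $R$ with $\mathbf P(R>a)=\mathbf E(X-a)^+/\mathbf EX$ for $a\ge0$.

## 2. Model

There are $M$ servers, one for each resource type. The service times of server $j$ are i.i.d. copies of a positive variable $X_j$ with finite mean $1/\mu_j$. Their partial sums are the server's *epochs*, the times at which a resource of type $j$ becomes available. Servers are independent, and simultaneous epochs are processed in order of server index. Let $\mu=\sum_j\mu_j$.

There are finitely many customers, each with her own finite set of possible *profiles*. A profile $z$ specifies:

- a rank $s_j(z)\in\{1,\dots,N\}\cup\{\infty\}$ at each server, where $\infty$ means that the server is not eligible;
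- a deadline $d_z\in(0,\infty]$.

Each profile has at least one eligible server. Profiles of different customers never share a finite rank at a server. A customer takes her profile $z$ with probability $q_z>0$, in which case we call $z$ *present*. She is absent with the remaining probability. Customers are independent of one another and of the servers.

All present customers are waiting at time zero. At each epoch, the server takes the waiting customer with the smallest finite rank. If there is none, the epoch is lost. A customer who is not served strictly before her deadline leaves at that time. We say that there is *no abandonment* if all deadlines are infinite.

For $x=0,\dots,N$, let $H_j(x)$ be the first epoch at which server $j$ finds no waiting customer of rank at most $x$. A *tagged customer* accepts a nonempty set $\mathbb S$ of servers, and stands just behind rank $x_j$ at each $j\in\mathbb S$. She does not affect the system before her first offer. Her wait until that offer, and her smallest supply share, are

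$$W=\min_{j\in\mathbb S}H_j(x_j),\qquad p=\min_{j\in\mathbb S}\mu_j/\mu .$$

The model covers FCFS, class priority, and any points system under which the relative order of waiting customers stays fixed. A known population is the case $q_z=1$.

## 3. Single-Server Bounds for Multiclass Multiserver Systems

### 3.1. Model of Uncertainty

Beyond the rates $\mu_j$, we need only a bound on the variability of service times. We express it through a reference server.

**Assumption 1.** *There is a positive variable $\bar X$ with finite mean $1/\bar\mu$ such that*

$$\mu_j\,\mathbf E(X_j-a)^+\le\bar\mu\,\mathbf E(\bar X-a)^+\qquad\text{for all } a\ge0 \text{ and all } j .$$

Equivalently, the residual $\bar R$ of $\bar X$ stochastically dominates the residual of every $X_j$.

Such a variable always exists. The maximum over $j$ of the left side is convex, decreases from 1 to 0, and has initial slope $-\min_j\mu_j$. It therefore has the form of the right side. For identical servers we can take $\bar X=X_1$. If all service times are new better than used in expectation (for example exponential, Erlang or deterministic), we can take $\bar X$ exponential with rate $\min_j\mu_j$.

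Let $C(t)$ be a compound Poisson process with rate $\bar\mu$ and jumps distributed as $\bar X$, so that $\mathbf EC(t)=t$. Let $X_0$ be distributed as $X_j$ with probability $\mu_j/\mu$. We take $C$, $X_0$ and $\bar R$ to be independent.

### 3.2. Solution Methodology

We replace profile $z$ by a quantity $q_z$ of fluid, which disappears at time $\tau_z$. An eligible server $j$ consumes $y_{jz}$ of it, and we put $y_z=\sum_jy_{jz}$. Server $j$ passes rank $x$ at time $\theta_j(x)$. A *fluid solution* is a finite, nonnegative triple $(\theta,\tau,y)$ with $\theta_j(0)=0$ such that

$$\mu_j\big(\theta_j(x)-\theta_j(x-1)\big)=\sum_{z:\,s_j(z)=x}y_{jz},\qquad x=1,\dots,N;\tag{1a}$$

$$\tau_z\le\theta_j(s_j(z))\ \text{ for eligible } j,\ \text{ with equality if } y_{jz}>0;\tag{1b}$$

$$\tau_z\le d_z\quad\text{and}\quad y_z\le q_z;\tag{1c}$$

$$y_z=q_z\ \text{ if }\ \tau_z<d_z.\tag{1d}$$

The tagged customer's *forecast* is

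$$w=\min_{j\in\mathbb S}\theta_j(x_j).$$

Two profiles of one customer are never present together, so ties between them can be broken without changing the real system. In the *eating algorithm*, each server $j$ consumes its best-ranked remaining fluid at rate $\mu_j$, and fluid left at its deadline is discarded.

**Proposition 1.** *Once ties are broken, the eating algorithm produces a fluid solution. It uses a number of arithmetic operations polynomial in $M$, $N$ and the number of profiles.*

All proofs are in Appendix A. Our main result holds for any fluid solution. Let $n(w)$ be $M$ plus the expected total number of epochs in $[0,w]$.

**Theorem 1.** *Let $\varphi:\mathbb R\to[0,\infty)$ be convex. If there is no abandonment, then*

$$p\,\mathbf E\varphi(W)\le\mathbf E\varphi\big(X_0+C(w)\big).\tag{2}$$

*For arbitrary deadlines and monotone $\varphi$, inequality (2) holds with $\gamma\, n(w)/\mu$ added to its right side, where*

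$$\gamma=\sup_{0\le t\le w}\mathbf E\big|\varphi'\big(t+C(w-t)+\bar R\big)\big| .$$

For example, take $\varphi(h)=|h-w|$ and keep the servers fixed. Then (2) gives $\mathbf E|W/w-1|\to0$ as $w\to\infty$, uniformly over all graphs, rankings and populations.

### 3.3. Performance

With light tails, $\sqrt W$ has Gaussian-type tails around $\sqrt w$.

**Corollary 1.** *Let Assumption 1 hold with $\bar X$ exponential of mean $\delta$, and let $w>0$. Put $L=1$ if there is no abandonment, and $L=3+w/\delta$ otherwise. Then*

$$\mathbf P(W\ge a)\le\frac Lp\sqrt{\frac aw}\;e^{-(\sqrt a-\sqrt w)^2/\delta}\qquad\text{for } a\ge w,$$

$$\mathbf P(W\le a)\le\frac Lp\;e^{-(\sqrt w-\sqrt a)^2/\delta}\qquad\text{for } 0<a\le w.$$

BTV allow for heavy tails by letting a sum of $\ell$ service times deviate by order $\ell^{1/\alpha}$. A deviation bound of the same order holds for the wait.

**Corollary 2.** *If there is no abandonment and $1<\alpha\le2$, then*

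$$\mathbf E|W-w|^\alpha\le\frac4p\,(1+\bar\mu w)\,\mathbf E\bar X^\alpha .$$

The dependence on the number of servers is unavoidable, even under FCFS.

**Theorem 2.** *Consider systems without abandonment whose $M$ servers share a fixed service time law $X$ with finite variance. Take $\bar X=X$, and put*

$$\sigma^2=\frac{\mathbf EX^2}{\mathbf EX},\qquad D=\frac{W-w}{\sigma\sqrt w},\qquad b_M=\sqrt{2\log M}.$$

*(i) For every $M$, the constant $p=1/M$ in (2) cannot be increased.*

*(ii) Fix $\varepsilon\in(0,1)$. For all large $M$, and then all large $w$, every system with forecast $w$ satisfies $\mathbf P(|D|>(1+\varepsilon)b_M)\le\varepsilon$. Some FCFS system with forecast $w$ has $\mathbf P(D>(1-\varepsilon)b_M)\ge1-\varepsilon$, and another has $\mathbf P(D<-(1-\varepsilon)b_M)\ge1-\varepsilon$.*

## 4. FCFS and Hierarchical Service Systems

Suppose that $r$ customers precede the tagged one under FCFS, so the $x$th has rank $x$ at every server she accepts. Each independently belongs to class $k$ with probability $\pi_k$, and then accepts the servers in $\mathbb S(k)$. There is no abandonment. Consider the program

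$$\begin{aligned}\text{minimize}\quad&\sum_j\mu_j\rho_j^2\\ \text{subject to}\quad&\mu_j\rho_j=\sum_{k:\,j\in\mathbb S(k)}v_{jk},\qquad\sum_{j\in\mathbb S(k)}v_{jk}=\pi_k,\qquad v\ge0.\end{aligned}\tag{3}$$

Its optimal $\rho$ is unique, and is the balanced load vector of Fujishige (1980). Following BTV, call the system *hierarchical* if $\mathbb S(k)=\{1,\dots,k\}$ for $k=1,\dots,M$.

**Proposition 2.** *There is a fluid solution with forecast $w=r\min_{j\in\mathbb S}\rho_j$. In a hierarchical system, this forecast for a tagged customer of class $i$ is*

$$w=r\,\min_{k\le i}\,\max_{l\ge i}\frac{\pi_k+\dots+\pi_l}{\mu_k+\dots+\mu_l}.\tag{4}$$

For $i=M$, formula (4) is the leading term of BTV's convex program evaluated at the mean class populations. Theorem 1 thus gives that estimate a probabilistic justification.

For other classes, the worst order of customers can be far from typical. Take two servers with unit service times, $\pi_1=\pi_2=1/2$ and $i=1$. The wait concentrates around $w=r/2$. If all class 2 customers came first, it would be about $3r/4$.

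## 5. Systems with Many Rare Resource Types

Tissue matching can give nearly every kidney its own ranking of patients, which makes $p$ very small. We now give guarantees suited to this case.

Throughout this section, **service times are exponential, there is no abandonment, and each of $n$ customers has a single profile with $q_z=1$.** Equivalently, resources arrive in one Poisson stream and carry i.i.d. rankings from an arbitrary distribution. Let $T_z$ be the time at which customer $z$ is served, and let $(\theta,\tau,y)$ come from the eating algorithm.

Our first bound uses the longest time that a fluid server spends on one customer. This is at most $1/\min_j\mu_j$. It can be far smaller when many rare types consume the same customer together.

**Theorem 3.** *In the setting of this section, let $\delta=\max_{j,z}y_{jz}/\mu_j$. Let $C$ be compound Poisson with rate $1/\delta$ and exponential jumps of mean $\delta$. For every customer $z$ and every nondecreasing convex $\varphi\ge0$,*

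$$\mathbf E\varphi(T_z)\le\mu\delta\;\mathbf E\varphi\big(C(\tau_z)\big).$$

*If $\tau_z\ge\delta$, then also $\mathbf P(T_z\le a)\le\mu\,\mathbf E\big(a-C(\tau_z-\delta)\big)^+$ for all $a\ge0$.*

Some systems have no accurate forecast, as when each customer waits for a private server. We therefore also compare the fluid forecast with the best one. For a vector $a$ of positive deterministic forecasts, define

$$e(a)=\Big(\frac1n\sum_z\mathbf E\,(T_z/a_z-1)^2\Big)^{1/2}.$$

**Theorem 4.** *In the setting of this section, $e(\tau)\le3\sqrt{\inf_ae(a)}$.*

Thus, along any sequence of such systems, some deterministic forecast has vanishing error if and only if the fluid forecast does.

## 6. Systems with Future Arrivals

Now let each profile also specify an arrival time, before which the customer cannot be served. The associated closed system treats everyone as present from time zero. Let $\theta$ come from a fluid solution of that closed system. Let $a_j(x)$ be the latest arrival time among profiles of rank $x$ at server $j$, or zero if there are none.

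**Corollary 3.** *Let Assumption 1 hold with $\bar X$ exponential of mean $\delta$. Suppose that $a_j(x)\le\theta_j(x-1)$ for all $j$ and $x\ge1$. Then the open and closed systems make identical allocations, and give the same wait $W$, except with probability at most*

$$\sum_{(j,x):\,a_j(x)>0}\frac{\mu}{\mu_j}\Big(3+\frac{\theta_j(x-1)}\delta\Big)\exp\Big(-\frac1\delta\Big(\sqrt{\theta_j(x-1)}-\sqrt{a_j(x)}\Big)^2\Big).$$

Newcomers may thus overtake the tagged customer, provided that they too face a substantial wait. Some such condition is needed.

**Example 1.** Two servers have unit service times and $r$ dedicated customers each. Further customers arrive at times $\frac12,\frac32,\dots,r-\frac12$. They accept both servers and outrank all dedicated customers. The tagged customer is last at server 1.

Server 1 wins ties and takes every newcomer, so $W=2r+1$. Now lengthen its service time to $1+\eta$, where $0<\eta<1/(2r)$. Server 2 then takes every newcomer, and $W=(r+1)(1+\eta)$. Hence no forecast that is continuous in the rates can be uniformly accurate for general open systems.

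## 7. Conclusions

For closed waitlists with independent customers and renewal supply, one single-server calculation bounds both tails of the wait under every fixed priority rule. For identical servers with finite variance and no abandonment, the cost of this reduction is exactly a factor $M$. For Poisson supply and known customers who do not abandon, the fluid forecast is accurate on average whenever any deterministic forecast is.

We have not treated dependent preferences, rankings that change over time, or the statistical error in estimating rates and profile probabilities. Example 1 shows that unrestricted priority arrivals call for a different kind of forecast.

## Appendix A. Proofs

The main results are proved in order of appearance. Two auxiliary lemmas are proved in Section A.1.

**Proof of Proposition 1.** Let $\tau_z$ be the time at which fluid $z$ is exhausted or discarded. It is finite because $z$ has an eligible server. Put $\theta_j(x)=\max\{\tau_z:s_j(z)\le x\}$, with $\max\emptyset=0$.

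Server $j$ consumes the profile of rank $x$ exactly during $[\theta_j(x-1),\theta_j(x))$, which gives (1a) and (1b). Conditions (1c) and (1d) hold by construction. Consumption rates change only when a profile disappears, so there is at most one event per profile. ∎

**Proof of Theorem 1.** We proceed in four steps.

*Step 1: The potential.* A convex $\varphi\ge0$ that is not monotone has a minimizer $h_0$. It is the sum of $\varphi(h\vee h_0)$ and $\varphi(h\wedge h_0)-\varphi(h_0)$, which are monotone, convex and nonnegative. So we may assume that $\varphi$ is monotone.

If $\varphi$ is nonincreasing, it is Lipschitz on $[0,\infty)$. If it is nondecreasing, we can replace it by its tangent beyond a point $b$. This does not increase the claimed upper bound, and monotone convergence recovers the left side as $b\to\infty$. So we may also assume that $\varphi'$ is bounded on $[0,\infty)$. All expectations below are then finite, since $H_j(N)$ is at most the $(N+1)$st epoch of server $j$.

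For $0\le t\le w$ and $h\ge0$, define

$$u(t,h)=\mathbf E\varphi\big(h+C(w-t)\big),\qquad g(t,h)=\mathbf E\varphi'\big(h+C(w-t)+\bar R\big).$$

Then $u\ge0$, $u(w,h)=\varphi(h)$ and $|g(t,t)|\le\gamma$. Since $\varphi'$ and $C$ are nondecreasing, **$g$ is nonincreasing in $t$ and nondecreasing in $h$.**

If $X$ has residual $R$ and $f$ is Lipschitz, Fubini's theorem gives $\mathbf E[f(h+X)-f(h)]=\mathbf EX\cdot\mathbf Ef'(h+R)$. Assumption 1 therefore yields

$$\mu_j\,\mathbf E\big[u(t,h+X_j)-u(t,h)\big]\le g(t,h),\tag{A.1}$$

with equality for the reference server. That equality and Kolmogorov's equation for $C$ give $\partial_tu=-g$. Hence

$$u(t',h)-u(t,h)\le-(t'-t)\,g(t',h),\qquad t\le t'\le w.\tag{A.2}$$

Finally, $H_j(0)$ is the first epoch of server $j$, so

$$\sum_j\mu_j\,\mathbf Eu(0,H_j(0))=\mu\,\mathbf E\varphi\big(X_0+C(w)\big)=:\Phi_0 .$$

*Step 2: The contribution of one rank.* For every profile $z$, present or not, put

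$$T_z=\min_{j:\,s_j(z)<\infty}H_j(s_j(z)-1).$$

Let $Y_{jz}$ indicate that $z$ is present and is served by $j$, and let $Y_z=\sum_jY_{jz}$.

**Lemma 1.** *(i) We have $Y_z=1$ if and only if $z$ is present and $T_z<d_z$. If $Y_{jz}=1$ and $s_j(z)=x$, then the service occurs at $H_j(x-1)=T_z$, and $H_j(x)$ is the next epoch of $j$. If $j$ serves nobody of rank $x$, then $H_j(x)=H_j(x-1)$.*

*(ii) For every bounded nondecreasing $\psi$, $\ \mathbf E[\psi(T_z);z\text{ present}]\le q_z\,\mathbf E\psi(T_z)$.*

**Lemma 2.** *Suppose that (1a) and (1b) hold, $x\ge1$ and $\theta_j(x)\le w$. Then*

$$\mu_j\,\mathbf E\big[u(\theta_j(x),H_j(x))-u(\theta_j(x-1),H_j(x-1))\big]\le\sum_{z:\,s_j(z)=x}\mathbf E\big[(Y_{jz}-y_{jz})\,g(\tau_z,T_z)\big].$$

*Step 3: Nondecreasing $\varphi$.* Here $g\ge0$. Let $\xi_j$ be the largest $x$ with $\theta_j(x)\le w$. Sum Lemma 2 over all $j$ and $1\le x\le\xi_j$.

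By (1b), every profile that appears has $\tau_z\le w$. Conversely, if $\tau_z\le w$, then every pair $(j,z)$ with $y_{jz}>0$ appears. Adding the missing nonnegative terms $Y_{jz}\,g(\tau_z,T_z)$, we obtain

$$\sum_j\mu_j\,\mathbf Eu\big(\theta_j(\xi_j),H_j(\xi_j)\big)-\Phi_0\le\sum_{z:\,\tau_z\le w}\mathbf E\big[(Y_z-y_z)\,g(\tau_z,T_z)\big].\tag{A.3}$$

If $\tau_z<d_z$, then $y_z=q_z$, and the term of $z$ is nonpositive by Lemma 1(ii). Without abandonment, this covers all terms.

If $\tau_z=d_z\le w$ and $Y_z=1$, then $T_z<\tau_z$, so $g(\tau_z,T_z)\le g(\tau_z,\tau_z)\le\gamma$. Such customers use distinct epochs before $w$. Their terms therefore total at most $\gamma\,n(w)$.

Choose $j\in\mathbb S$ with $\theta_j(x_j)=w$. Then $\xi_j\ge x_j$, $\theta_j(\xi_j)=w$ and $H_j(\xi_j)\ge W$. Since $u\ge0$, the sum on the left of (A.3) is at least $\mu_j\mathbf E\varphi(W)\ge p\mu\,\mathbf E\varphi(W)$. Dividing by $\mu$ proves this case.

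*Step 4: Nonincreasing $\varphi$.* Here $g\le0$. We first *cut the system at $w$*, as follows.

- Replace $\theta$ by $\theta\wedge w$ and $\tau$ by $\tau\wedge w$.
- At each server and rank, scale the values $y_{jz}$ down by a common factor so that (1a) still holds.
- Make each $j\in\mathbb S$ ineligible for profiles of rank above $x_j$. Treat profiles left without an eligible server as absent.

Because $\theta_j(x_j)\ge w$ for $j\in\mathbb S$, the deleted pairs carry no fluid after scaling. The cut system thus satisfies (1a)–(1c), and we will not use (1d). Its real allocations agree with the original ones until the tagged customer's first offer, so $W$ is unchanged.

We now work in the cut system. For $j\in\mathbb S$ we have $\theta_j(N)=w$ and $H_j(N)=H_j(x_j)$, and one of these times $H_j(N)$ equals $W$. Summing Lemma 2 over all servers and ranks gives

$$p\mu\,\mathbf E\varphi(W)-\Phi_0\le\sum_z\mathbf E\big[(Y_z-y_z)\,g(\tau_z,T_z)\big].\tag{A.4}$$

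Fix $z$. Let $\psi(h)=g(\tau_z,h)$ for $h<d_z$, and $\psi(h)=0$ otherwise. This function is bounded, nonpositive and nondecreasing. By Lemma 1 and $y_z\le q_z$,

$$\mathbf E[Y_z\,g(\tau_z,T_z)]=\mathbf E[\psi(T_z);z\text{ present}]\le q_z\,\mathbf E\psi(T_z)\le y_z\,\mathbf E\psi(T_z).$$

So the term of $z$ in (A.4) is at most $y_z\,\mathbf E[-g(\tau_z,T_z);T_z\ge d_z]$. Without abandonment this is zero. In general it is at most $y_z\gamma$, because $T_z\ge d_z\ge\tau_z$ on that event.

Finally, $\sum_zy_z\le\mu w$ by (1a). Wald's identity, applied to each server's first epoch after $w$, gives $\mu w\le n(w)$. ∎

**Proof of Corollary 1.** Comparing slopes at $a=0$ in Assumption 1 gives $\bar\mu\le\mu_j$, and hence $\mathbf E(X_j-a)^+\le\mathbf E(\bar X-a)^+$. Thus, for any reference server,

$$\mathbf Ef(X_0)\le\mathbf Ef(\bar X)\quad\text{for all nondecreasing convex } f \text{ on }[0,\infty).\tag{A.5}$$

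Put $\kappa=\sqrt{a/w}$ and $\lambda=(1-1/\kappa)/\delta$, and take $\varphi(h)=e^{\lambda h}$. Then

$$\mathbf Ee^{\lambda\bar R}=\mathbf Ee^{\lambda\bar X}=\kappa,\qquad\mathbf Ee^{\lambda C(t)}=e^{\lambda\kappa t},\qquad\mathbf Ee^{\lambda X_0}\le\kappa\vee1 .$$

Since $\lambda\le\lambda\kappa$, the supremum defining $\gamma$ is attained at $t=0$. So $\gamma=|\kappa-1|\,e^{\lambda\kappa w}/\delta$.

Lorden (1970) proves that the mean overshoot of a renewal process over any level is at most $\mathbf EX^2/\mathbf EX$. This is twice the mean residual, and so is at most $2\delta$ for each server. Wald's identity then gives $n(w)\le\mu(w+2\delta)$.

Theorem 1 now yields $p\,\mathbf Ee^{\lambda W}\le L\,(\kappa\vee1)\,e^{\lambda\kappa w}$. Both claims follow from Markov's inequality and the identity $\lambda(\kappa w-a)=-(\sqrt a-\sqrt w)^2/\delta$. ∎

**Proof of Corollary 2.** Assume that $\mathbf E\bar X^\alpha<\infty$. For independent centered variables and $1\le\alpha\le2$, von Bahr and Esseen (1965) prove $\mathbf E|\sum_i\zeta_i|^\alpha\le2\sum_i\mathbf E|\zeta_i|^\alpha$.

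Apply this to the increments of $C(t)-t$ over $m$ equal parts of $[0,w]$. Conditioning on the number of jumps shows that $m\,\mathbf E|C(w/m)-w/m|^\alpha\to\bar\mu w\,\mathbf E\bar X^\alpha$ as $m\to\infty$. Hence $\mathbf E|C(w)-w|^\alpha\le2\bar\mu w\,\mathbf E\bar X^\alpha$.

Now use (2) with $\varphi(h)=|h-w|^\alpha$, together with (A.5) and $|a+b|^\alpha\le2(|a|^\alpha+|b|^\alpha)$. ∎

**Proof of Theorem 2.** Let $G_1,\dots,G_M$ be independent standard normals. As $w\to\infty$, the variable $(X_0+C(w)-w)/(\sigma\sqrt w)$ converges in law to $G_1$. Its second moments are bounded, so expectations of Lipschitz functions converge too.

*The uniform bound.* Apply (2) to $\varphi(h)=(|h-w|/(\sigma\sqrt w)-b_M)^+$. This bounds $\mathbf P(|D|>b_M+1)$ by a quantity that is the same for all systems with forecast $w$. As $w\to\infty$, that quantity tends to $2M\,\mathbf E(G_1-b_M)^+\le b_M^{-2}$. This proves the first claim of (ii).

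Both examples below have $M$ classes. Each class consists of $\lceil w^2\rceil$ customers, each present with probability $\mu_1w/\lceil w^2\rceil$. The population $n_k$ of class $k$ has mean $\mu_1w$ and variance asymptotic to $\mu_1w$. The FCFS order is class 1, class 2, and so on, followed by the tagged customer.

*Early service.* Let class $k$ accept only server $k$, and let the tagged customer accept all servers. The forecast is $w$, and $W$ is the minimum of $M$ independent single-server waits. So $D$ converges in law to $\min_kG_k$, with bounded second moments. Since $\min_kG_k/b_M\to-1$ in probability as $M\to\infty$, the last claim of (ii) follows.

For (i), take $\varphi(h)=(-b-(h-w)/(\sigma\sqrt w))^+$, and let $F$ be the normal distribution function. As $w\to\infty$,

$$\frac{\mathbf E\varphi(W)}{\mathbf E\varphi(X_0+C(w))}\to\frac{\int_{-\infty}^{-b}\big(1-(1-F(s))^M\big)\,ds}{\int_{-\infty}^{-b}F(s)\,ds}.$$

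The right side tends to $M$ as $b\to\infty$.

*Late service.* Let class $k$ accept servers $\{1,k\}$, and let the tagged customer accept only server 1. In the fluid model each server finishes its own class at time $w$, so the forecast is again $w$.

Let $A_k(a)$ count the epochs of server $k$ up to time $a$. If $W\le a$, then everyone has been served by time $a$. For any set $\mathbb B\ni1$, the classes in $\mathbb B$ use only the servers in $\mathbb B$. So $W\le a$ implies $\sum_{k\in\mathbb B}(n_k-A_k(a))\le0$ for all such $\mathbb B$.

Take $a=w+b\sigma\sqrt w$. By the binomial and renewal central limit theorems, the variables $(n_k-A_k(a))/(\mu_1\sigma\sqrt w)$ converge jointly to $G_k-b$. Hence

$$\liminf_{w\to\infty}\mathbf P(D>b)\ge\mathbf P\Big(\max_{\mathbb B\ni1}\frac1{|\mathbb B|}\sum_{k\in\mathbb B}G_k>b\Big).$$

Let $\mathbb B$ consist of 1 and all $k$ with $G_k>(1-\varepsilon/2)b_M$. As $M\to\infty$, its size tends to infinity in probability. So for $b=(1-\varepsilon)b_M$ the right side tends to one. ∎

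**Proof of Proposition 2.** A feasible $v$ is optimal in the convex program (3) exactly when $v_{jk}>0$ implies $\rho_j=\min_{j'\in\mathbb S(k)}\rho_{j'}$. Take an optimal $v$ and put $\theta_j(x)=x\rho_j$. For the profile $z$ in which customer $x$ has class $k$, put $y_{jz}=v_{jk}$ and $\tau_z=x\min_{j\in\mathbb S(k)}\rho_j$. Then (1a)–(1d) hold.

In the hierarchical case, take the least concave majorant of the points $(\sum_{j\le k}\mu_j,\sum_{j\le k}\pi_j)$, $k=0,\dots,M$. Let $\rho_i$ be its slope over the $i$th interval, so that $\rho$ is nonincreasing. The contact points split the indices into blocks.

Within a block, the partial sums of $\pi_k$ are at most those of $\mu_k\rho_k$, and the totals agree. Fill the capacities $\mu_j\rho_j$ in index order with the classes in index order. Class $k$ then uses only servers $j\le k$ of its own block, and these minimize $\rho_j$ over $\mathbb S(k)$. This flow is therefore optimal. Equation (4) is the standard min–max formula for the slopes of a least concave majorant (Robertson et al. 1988). ∎

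**Proof of Theorem 3.** As in Step 1 of Theorem 1, we may assume that $\varphi$ is Lipschitz on $[0,\infty)$. For a horizon $w$ chosen below, define $u$ and $g$ as there, with $\bar R$ exponential of mean $\delta$. The monotonicity of $g$ and inequality (A.2) do not use Assumption 1. The derivative $u_h$ is also nonincreasing in $t$. Since $g(t,h)=\mathbf Eu_h(t,h+\bar R)$, the function $g$ is Lipschitz in $h$, and $\delta g_h=g-u_h$ almost everywhere.

Let $U_j(x)=\max\{T_z:s_j(z)\le x\}$, with $\max\emptyset=0$, and put $U_{jz}=U_j(s_j(z)-1)$. Sums over $j$ that involve $z$ run over its eligible servers. Customer $z$ is served at time $s$ with intensity $\sum_j\mu_j\mathbf 1\{U_{jz}<s\le T_z\}$. The compensation formula (Brémaud 1981) therefore gives, for Lipschitz $f$,

$$\mathbf E\sum_j\mu_j\big[f(T_z)-f(U_{jz}\wedge T_z)\big]=\mathbf Ef'(T_z).\tag{A.6}$$

We follow $\mu_ju(\theta_j(x),U_j(x))$ along each list. The initial values sum to $\mu\,\mathbf E\varphi(C(w))$. At rank $x=s_j(z)$, we first update $\theta_j$ and then $U_j$.

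By (A.2), (1a) and (1b), the update of $\theta_j$ contributes at most $-y_{jz}\,g(\tau_z,U_{jz})$. Since $g$ is nondecreasing in $h$ and $y_{jz}\le\delta\mu_j$, this is at most

$$-y_{jz}\,g(\tau_z,T_z)+\delta\mu_j\big[g(\tau_z,T_z)-g(\tau_z,U_{jz}\wedge T_z)\big].$$

Since $\theta_j(x)\ge\tau_z$, the update of $U_j$ contributes at most

$$\mu_j\big[u(\tau_z,T_z)-u(\tau_z,U_{jz}\wedge T_z)\big].$$

Sum both bounds over $j$ and use (A.6). The expected contribution of $z$ is at most

$$\mathbf E\big[(-y_z\,g+\delta g_h+u_h)(\tau_z,T_z)\big]=(1-y_z)\,\mathbf Eg(\tau_z,T_z).\tag{A.7}$$

Now fix the customer $z_0$ of the statement.

*Upper tail.* Take $w=\tau_{z_0}$ and sum over the ranks with $\theta_j(x)\le w$. Only customers with $\tau_z\le w$ appear. For such a customer, an omitted pair $(j,z)$ has $y_{jz}=0$, so both of its bounds are nonnegative and may be added. Since $y_z=1$, the right side of (A.7) vanishes. The expected final potential is thus at most $\mu\,\mathbf E\varphi(C(w))$.

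Every server with $y_{jz_0}>0$ ends with $\theta_j=w$ and $U_j\ge T_{z_0}$. These servers have total rate at least $1/\delta$, because $\sum_jy_{jz_0}=1$. This proves the first claim.

*Lower tail.* Take $w=\tau_{z_0}-\delta$ and $\varphi(h)=(a-h)^+$. Let $\mathbb S$ be the eligible servers of $z_0$, and let $x_j=s_j(z_0)-1$. The increments of $\theta_j$ are at most $\delta$, so $\theta_j(x_j)\ge w$ for $j\in\mathbb S$.

Cut the system at $w$ as in Step 4 of Theorem 1. This preserves $y_{jz}\le\delta\mu_j$. In the cut system $y_z\le1$ and $g\le0$, so (A.7) is nonpositive. Writing $\tilde U$ for the times in that system, we get

$$\sum_{j\in\mathbb S}\mu_j\,\mathbf E\big(a-\tilde U_j(x_j)\big)^+\le\mu\,\mathbf E\big(a-C(w)\big)^+ .$$

The two systems agree before $T_{z_0}$, so $\tilde U_j(x_j)\wedge T_{z_0}=U_{jz_0}\wedge T_{z_0}$. By (A.6) with $f(h)=h\wedge a$, the left side is at least $\mathbf P(T_{z_0}\le a)$. ∎

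**Proof of Theorem 4.** For a positive vector $t$ indexed by customers, define

$$F_z(t)=\sum_{j:\,s_j(z)<\infty}\mu_j\Big(t_z-\max_{z':\,s_j(z')<s_j(z)}t_{z'}\Big)^+,\qquad\max\emptyset=0 .$$

Call $z$ the *head* of list $j$ at time $s\ge0$ if she is its best-ranked customer with $t_z>s$. The positive part above is the length of time for which $z$ is the head. The map $F$ is positively homogeneous, and $F_z(\tau)=1$.

For two vectors $t$ and $t'$, let $\mathbb A=\{z:t_z>t'_z\}$. We claim that

$$\sum_{z\in\mathbb A}F_z(t)\ge\sum_{z\in\mathbb A}F_z(t').\tag{A.8}$$

Suppose that under $t'$ the head of list $j$ at time $s$ is some $z\in\mathbb A$. Then $t_z>s$. So under $t$ the head is either $z$, or a better-ranked $z'$ with $t_{z'}>s\ge t'_{z'}$. In both cases it lies in $\mathbb A$. Integrating over $s$ and summing over $j$ with weights $\mu_j$ proves (A.8).

Put $Q_z=T_z/\tau_z$ and $\Lambda_z=F_z(T)$. Applying (A.8) to $T$ and $\kappa\tau$, in both orders, gives

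$$\sum_{z:\,Q_z>\kappa}(\Lambda_z-\kappa)\ge0,\qquad\sum_{z:\,Q_z<\kappa}(\kappa-\Lambda_z)\ge0\qquad(\kappa>0).$$

Integrate the first inequality over $\kappa>1$ and the second over $0<\kappa<1$. Adding them gives $\sum_z\int_1^{Q_z}(\Lambda_z-\kappa)\,d\kappa\ge0$, that is,

$$\sum_z(Q_z-1)^2\le2\sum_z(\Lambda_z-1)(Q_z-1).\tag{A.9}$$

For one server, (A.9) is the main step in the classical proof of Hardy's inequality (Hardy et al. 1952).

The variable $\Lambda_z$ is the terminal value of the continuous compensator of the service of $z$, an event that occurs exactly once. It is therefore a unit exponential, with mean and variance one. Hence $\mathbf E(\Lambda_z-1)(Q_z-1)\le\sqrt{\operatorname{Var}Q_z}$.

Let $v_z^2=\min_{a>0}\mathbf E(T_z/a-1)^2=\operatorname{Var}T_z/\mathbf ET_z^2$. Then $e_*:=\inf_ae(a)$ satisfies $e_*^2=\frac1n\sum_zv_z^2\le1$. Moreover,

$$\sqrt{\operatorname{Var}Q_z}=v_z\sqrt{\mathbf EQ_z^2}\le v_z\Big(1+\sqrt{\mathbf E(Q_z-1)^2}\Big).$$

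Taking expectations in (A.9) and using the Cauchy–Schwarz inequality gives $e(\tau)^2\le2e_*(1+e(\tau))$. Therefore $e(\tau)\le e_*+\sqrt{e_*^2+2e_*}\le(1+\sqrt3)\sqrt{e_*}$. ∎

**Proof of Corollary 3.** Run both systems with the same profiles and epochs. If the closed system serves nobody before her arrival time, induction over the epochs shows that the open system makes the same choices.

By Lemma 1(i), a premature service at rank $x$ of server $j$ requires $H_j(x-1)<a_j(x)$. The time $H_j(x-1)$ is the wait of a tagged customer with $\mathbb S=\{j\}$ and forecast $\theta_j(x-1)$. Apply Corollary 1 and a union bound. ∎

### A.1. Proofs of Auxiliary Results

**Proof of Lemma 1.** (i) Suppose that $z$ is present. Consider the first of the epochs $H_j(s_j(z)-1)$ in processing order, which occurs at time $T_z$. She cannot be served earlier, since until then each eligible server finds a better-ranked customer. At that epoch she is served unless her deadline has come.

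At $H_j(x-1)$, nobody of rank below $x$ is waiting, and at most one customer of rank $x$ is. If there is one, $j$ serves her, and $H_j(x)$ is its next epoch. Otherwise $j$ never serves rank $x$, and $H_j(x)=H_j(x-1)$.

(ii) Delete the customer who owns profile $z$, keeping all other randomness fixed. Let $T_z^-$ be the value of $T_z$ in this smaller system.

The smaller system's waiting set is always contained in the original one. Deadlines clearly preserve this inclusion. At an epoch, suppose that the customer chosen in the original system also waits in the smaller one. Then she is best ranked there too, and is removed from both. So epochs preserve the inclusion as well. It follows that $T_z^-\le T_z$.

If $z$ is present, the two systems make the same choices until an eligible server of $z$ first finds nobody ranked ahead of her. Hence $T_z=T_z^-$ on this event. Since $T_z^-$ is independent of the deleted customer's profile,

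$$\mathbf E[\psi(T_z);z\text{ present}]=q_z\,\mathbf E\psi(T_z^-)\le q_z\,\mathbf E\psi(T_z).\qquad∎$$

**Proof of Lemma 2.** All sums run over the profiles with $s_j(z)=x$. Each has $\tau_z\le\theta_j(x)\le w$ and $T_z\le H_j(x-1)$.

We first update $\theta_j$. By (A.2), (1a) and the equality case of (1b),

$$\begin{aligned}\mu_j\big[u(\theta_j(x),H_j(x-1))-u(\theta_j(x-1),H_j(x-1))\big]&\le-\sum_zy_{jz}\,g(\tau_z,H_j(x-1))\\&\le-\sum_zy_{jz}\,g(\tau_z,T_z).\end{aligned}$$

We then update $H_j$. By Lemma 1(i), it changes only if some $Y_{jz}=1$. In that case it moves from $T_z$ to the next epoch of $j$. The $(\ell+1)$st service time of $j$ is independent of everything up to and including the decision at its $\ell$th epoch. Conditioning on that history, applying (A.1) and summing over $\ell$ gives

$$\begin{aligned}\mu_j\,\mathbf E\big[u(\theta_j(x),H_j(x))-u(\theta_j(x),H_j(x-1))\big]&\le\sum_z\mathbf E\big[Y_{jz}\,g(\theta_j(x),T_z)\big]\\&\le\sum_z\mathbf E\big[Y_{jz}\,g(\tau_z,T_z)\big].\end{aligned}$$

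Taking expectations in the first display and adding the second proves the lemma. ∎
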